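\documentclass{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\title{Optimal Regularity at the Wall for Domains which minimize the Buckling Load in a Container}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\fl}{\operatorname{fl}}
\newtheorem*{main}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
We consider the domains which minimize the buckling load of a clamped plate among all subsets of a smooth container in $\R^n$ with given measure. In every dimension, we prove that near the wall of the container their boundary is a $C^{1,1/2}$ hypersurface, with no singular points and no branch points. A planar example shows that the exponent $1/2$ cannot be improved. No assumption is made on the sign of the eigenfunction. The proof rests on a monotonicity formula which holds in all dimensions at the wall, and on a reduction of the fourth order problem to a scalar problem of Signorini type.
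\end{abstract}

\section{Introduction}

By the theorem of Faber and Krahn, the ball minimizes the first Dirichlet eigenvalue among sets of given measure. If the competitors have to fit into a container which is too narrow for that ball, the optimal shape is no longer explicit, and one asks how regular it is. T.~Briançon and J.~Lamboley \cite{BL} studied the interior of the container. At the wall the optimal shape is of class $C^{1,1/2}$, by a theorem of H.~Chang-Lara and O.~Savin \cite{CS}; see also \cite{RTV}. These results depend on the comparison principle.

We study the same question for the buckling load of a clamped plate,
\[
 \Lambda(\Omega)=\min_{0\ne v\in H^2_0(\Omega)}\mathcal J(v),\qquad
 \mathcal J(v)=\frac{\int|\Delta v|^2}{\int|\nabla v|^2}.
\]
Here there is no comparison principle, and the first eigenfunction may change its sign. Pólya and Szegő conjectured that the ball is again optimal. Weinberger and Willms showed that a smooth, simply connected planar minimizer is a disk, see \cite{AB}. With this argument in mind, K.~Stollenwerk \cite{St} minimized $\Lambda$ inside a container, a large ball of dimension two or three. She stated that the eigenfunction is $C^{1,1}$ up to the wall. She ended by asking for the regularity of the free boundary, in order to rule out \emph{branch points}, that is, boundary points near which the eigenfunction takes both signs.

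Several things have been learned since then. In the plane, J.~Lamboley and M.~Nahon \cite{LN} proved that, at points of density less than one, the free boundary is analytic except for corners of opening $\approx1.43\pi$, which are branch points. They use the two-dimensional monotonicity formula of \cite{DKV}. They also consider the $C^{1,1}$ argument of \cite{St} to be erroneous, and we do not use it. G.~De~Philippis, J.~Hirsch and M.~Nahon \cite{DHN} proved interior $C^{1,1}$ regularity in all dimensions. Finally, G.~Dai, Y.~Sun and Y.~Zhang prove the Pólya--Szegő conjecture in the preprints \cite{DSZ1,DSZ2}. This solves the problem in every container into which the ball fits, and leaves open the other containers. To our knowledge, no regularity result for the free boundary at the wall is available, even in the plane. For $n\ge3$, already the homogeneity of blow-up limits is regarded as open \cite{GM}.

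Let $D\subset\R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary, and let $0<\omega_0<|D|$. Functions in $H^2_0(D)$ are extended by zero, and $\Oo(v)=\{v\ne0\}$. We consider the following problem:
\begin{equation}
\boxed{\ \text{Minimize }\mathcal J(v)\text{ among all }v\in H^2_0(D)\text{ with }0<|\Oo(v)|\le\omega_0.\ }\tag{$P$}\label{P}
\end{equation}
For a $C^1$ function $u$ we put $\Omega(u)=\{u\neq0\}\cup\{\nabla u\ne0\}$. If $u$ solves \eqref{P}, the boundary of $\Omega=\Omega(u)$ consists of the \emph{free boundary} $\Gamma=\partial\Omega\cap D$ and the \emph{contact set} $\Cc=\partial\Omega\cap\partial D$.

\begin{main}
Let $n\ge2$ and let $u$ solve \eqref{P}. Then $u\in C^{1,1}(\R^n)$, and $\Omega$ minimizes the buckling load among the open subsets of $D$ of measure $\omega_0$. There are a neighbourhood $N$ of $\partial D$ and a constant $\mu>0$ such that:
\begin{itemize}
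\item[(a)] $\partial\Omega\cap N$ is a $C^{1,1/2}$ hypersurface with $\Omega$ on one side, and $u\in C^{2,1/2}(\overline\Omega\cap N)$;
\item[(b)] $\Gamma\cap N$ is smooth, $|\Delta u|^2=\mu$ on $\Gamma\cap N$, and $|\Delta u|^2\ge\mu$ on $\Cc$;
\item[(c)] $u$ has no zero in $\Omega\cap N$, so $N$ contains no branch point.
\end{itemize}
There is a convex $D\subset\R^2$ such that, for every $\beta>1/2$ and suitable $\omega_0$, the curve $\partial\Omega$ is not of class $C^{1,\beta}$ near $\partial D$.
\end{main}

Thus the corners which may occur in the interior stay away from the wall, and there is no exceptional set at the wall in any dimension. Along the way we find that $\Gamma$ is smooth near every point where $\Omega$ has density $1/2$ or is touched by an exterior ball (Corollary \ref{cor:int}).

Two observations replace the comparison principle. First, for $n\ge3$ the derivative of the natural Weiss energy contains one negative term. This term is absorbed as long as $\Omega$ fills little more than half of each sphere, and at the wall that is automatic. Secondly, let $\ell$ be the signed distance to $\partial D$, positive in $D$. For a suitable normalization of $u$, the function
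\[
 \psi=\ell-\nabla\ell\cdot\nabla u+\tfrac12\,\ell\,(\Delta u+\Lambda u-1)
\]
has a bounded Laplacian, equals $\ell$ on $\partial\Omega$, and satisfies boundary conditions of Signorini type. This second order problem produces the exponent $1/2$.

\section{A Penalized Form of the Volume Constraint}\label{sec:pen}

In this section we remove the volume constraint. Dilations are not admissible in a container, so the main point is to show that the Lagrange multiplier does not vanish. For the Laplacian this was done in \cite{BL,RTV} by other methods.

The direct method and Fatou's lemma give a solution $u$ of \eqref{P}. Put $\Lambda=\mathcal J(u)$ and
\[
 \Q(v)=\int|\Delta v|^2-\Lambda|\nabla v|^2=\int|D^2v|^2-\Lambda|\nabla v|^2 .
\]
Then $\Q(u)=0$, and
\begin{equation}\label{eq:min}
 \Q(v)\ge0\qquad\text{for all }v\in H^2_0(D)\text{ with }|\Oo(v)|\le\omega_0 .
\end{equation}
For an open set $A\subset D$ of small diameter, the \emph{replacement} $\tilde u$ of $u$ in $A$ is the minimizer of $\Q$ in $u+H^2_0(A)$. It solves $\Delta^2\tilde u+\Lambda\Delta\tilde u=0$ in $A$, and
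\begin{equation}\label{eq:repl}
 -\Q(\tilde u)=\Q(u-\tilde u)\ge\tfrac12\int|D^2(u-\tilde u)|^2 .
\end{equation}

We call a cube \emph{balanced} if $\Oo(u)$ occupies exactly half of it. Two facts will be used. First, for each $M$ and every small side length there are $M$ balanced cubes $Q$ whose concentric triples $3Q$ have disjoint closures in $D$. To see this, join $M$ density points of $\Oo(u)$ to $M$ density points of $D\setminus\Oo(u)$ by disjoint arcs, and slide a cube along each arc. Secondly, a balanced cube $Q$ contains a balanced cube $Q'$ of half the side, found by sliding one dyadic subcube to another. Note that $3Q'\subset2Q$.

\begin{theorem}\label{thm:pen}
We have $|\Oo(u)|=\omega_0$. There are $\mu,r_0,C_0>0$ such that every $v\in H^2_0(D)$ which agrees with $u$ outside a ball of radius $r_0$ satisfies
\begin{equation}\label{eq:pen}
 \Q(v)+\mu s+C_0s^2\ge0,\qquad s=|\Oo(v)|-|\Oo(u)| .
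\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the multiplier.} Using two balanced cubes, choose $X_1,X_2\in C_c^\infty(D;\R^n)$ with disjoint supports and $\int_{\Oo(u)}\dv X_j=1$. Transport by the flow of $X_j$ changes $|\Oo(u)|$ by any prescribed small amount $s$, and it changes $\Q$ by $-\mu_js+O(s^2)$. Using both flows with opposite $s$ in \eqref{eq:min}, we get $\mu_1=\mu_2=:\mu$. Using one flow with $s<0$, we get $\mu\ge0$. A small ball misses one of the two supports, and the corresponding flow restores the volume of $\Oo(v)$. This proves \eqref{eq:pen}. It remains to show that $\mu>0$. By \eqref{eq:min}, this also forces $|\Oo(u)|=\omega_0$.

\emph{Step 2: propagation of smallness.} For a small balanced cube $Q$ with $3Q\subset D$, let $\tilde u$ be the replacement in $3Q$, and put
\[
 E(Q)=\int_{3Q}|D^2u|^2,\qquad G(Q)=-\Q(\tilde u).
\]
The functions $u$, $\nabla u$ and $D^2u$ vanish a.e.\ on half of $Q$. By Poincaré's inequality, $E(Q)$ controls the scaled $H^2$ norm of $u$ on $3Q$. Hence $E(Q)>0$ and $G(Q)\le CE(Q)$.

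The entries of $D^2\tilde u$ solve the same equation as $\tilde u$, so they satisfy uniform interior analyticity estimates in $3Q$. For such functions, smallness on a set of fixed positive measure propagates with a Hölder modulus (\cite{Ve}, \cite[Theorem 4]{AEWZ}). Thus, for some $\theta=\theta(n)\in(0,1)$,
\[
 \int_{2Q}|D^2\tilde u|^2\le C\Big(\int_{Q\setminus\Oo(u)}|D^2\tilde u|^2\Big)^{\theta}\Big(\int_{3Q}|D^2\tilde u|^2\Big)^{1-\theta}.
\]
Together with \eqref{eq:repl}, this gives
\begin{equation}\label{eq:three}
 E(Q')\le C\,G(Q)^\theta E(Q)^{1-\theta}.
\end{equation}

\emph{Step 3: exchange of volume.} Fix an integer $m>1/\theta$. Take $M=2\cdot3^n2^{nm}+1$ balanced cubes $Q^j_0$ as above, and set $Q^j_{k+1}=(Q^j_k)'$ and $E_k=\max_jE(Q^j_k)$. For given $j$ and $k$, replace $u$ in $3Q_k^j$. For each $i\ne j$, multiply $u$ by a cut-off function which vanishes on $Q^i_{k+m}$ and equals one outside $3Q^i_{k+m}$. By the choice of $M$, the volume does not increase. So \eqref{eq:min} gives $G(Q^j_k)\le C2^{nm}E_{k+m}$. For the nondecreasing sequence $a_k=-\log_2E_k$, estimate \eqref{eq:three} now yields
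\[
 \theta(a_{k+m}-a_k)\le a_{k+1}-a_k+\theta nm+C,
\]
with $C$ independent of $m$. Summing over $k$, we find
\[
 \limsup_{k\to\infty}\frac{a_k}k\le\frac{\theta nm+C}{\theta m-1}<2n
\]
if $m$ is large.

Suppose that $\mu=0$. Then \eqref{eq:pen} gives $G(Q_k^j)\le C4^{-nk}$, and \eqref{eq:three} gives $a_{k+1}\ge2n\theta k+(1-\theta)a_k-C$. Hence $\liminf a_k/k\ge2n$, a contradiction.
\end{proof}

From now on we multiply $u$ by a constant so that $\mu=1$, and we assume $C_0|B_{r_0}|\le\frac12$.

\begin{remark}\label{rem:unif}
Sections \ref{sec:c11}--\ref{sec:wall} use only \eqref{eq:pen} and $\Q(u)=0$. Their constants and moduli of continuity depend only on $D$ and on upper bounds for $\Lambda$, $C_0$, $1/r_0$ and $\|u\|_{H^2}$. Indeed, in each compactness argument $u$ may vary along the sequence, subject to these bounds. We suppress this in the notation.
\end{remark}

\section{\texorpdfstring{$C^{1,1}$}{C1,1} Regularity and Nondegeneracy}\label{sec:c11}

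We now show that $u$ grows exactly quadratically away from $\partial\Omega$, uniformly up to the wall. The upper bound is a boundary version of the dichotomy in \cite{DHN}: where the Hessian is large, the zero set is small. The lower bound follows the scheme of \cite[Lemma 14]{LN}.

\begin{theorem}\label{thm:c11}
We have $u\in C^{1,1}(\R^n)$.
\end{theorem}

\begin{proof}
Fix $x\in D$ and write $D_r=D\cap B_r(x)$ for small $r$. Let $A(r)$ be the mean of $D^2u$ over $D_r$, let $\Phi(r)^2$ be the mean of $|D^2u-A(r)|^2$, and let $\zeta(r)^2=|D_r\setminus\Oo(u)|/|D_r|$. Since $D^2u=0$ a.e.\ outside $\Oo(u)$, we have $\zeta\le\min\{1,\Phi/|A|\}$. Let $\tilde u$ be the replacement in $D_r$, with corresponding quantities $\tilde A$ and $\tilde\Phi$. By \eqref{eq:repl} and \eqref{eq:pen}, the mean of $|D^2(u-\tilde u)|^2$ over $D_r$ is at most $4\zeta^2$. We claim that
\begin{equation}\label{eq:lin}
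 r\sup_{D_{r/16}}|D^3\tilde u|\le CK,\qquad K=\tilde\Phi+r|\tilde A| .
\end{equation}
If $B_{r/8}(x)\subset D$, this is the interior estimate for the entries of $D^2\tilde u-\tilde A$.

Otherwise pick $y\in\partial D\cap B_{r/8}(x)$, with inner normal $e$. By the Poincaré and trace inequalities, there is $b\in\R^n$ such that $\nabla\tilde u(z)-\tilde A(z-y)-b$ has mean square at most $Cr^2\tilde\Phi^2$ on $\partial D\cap B_{r/2}(y)$. But $\nabla\tilde u=0$ there. Hence $|\tilde A\xi|\le CK$ for unit vectors $\xi\perp e$. By symmetry, $|\tilde A-\lambda e\otimes e|\le CK$ with $|\lambda|\le|\tilde A|$. The function $w=\tilde u-\lambda\ell^2/2$ has zero Dirichlet data on $\partial D$. Its Hessian has mean square at most $CK^2$, and $|\Delta^2w+\Lambda\Delta w|\le C|\lambda|$. The boundary estimates of \cite{ADN} give \eqref{eq:lin}.

Consequently, for $\tau\le1/16$,
\[
 \Phi(\tau r)\le C\tau\big(\Phi(r)+r|A(r)|\big)+C\tau^{-n/2}\zeta(r).
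\]
Fix $\tau$ with $C\tau\le1/4$. Along the radii $r_k=\tau^kr_0$, with $r_0$ decreased if necessary, we get
\[
 \Phi_{k+1}\le\tfrac14\Phi_k+\tfrac14r_k|A_k|+C_1\min\{1,\Phi_k/|A_k|\},\qquad|A_{k+1}|\le|A_k|+C_1\Phi_k .
\]
Put $Y_k=|A_k|+2C_1\Phi_k$. If $|A_k|\ge4C_1$, then $Y_{k+1}\le(1+C_1r_k)Y_k$. If not, then $Y_{k+1}\le\frac34Y_k+C$. So $Y_k$ is bounded independently of $k$ and $x$. This bounds $D^2u$ at its Lebesgue points.
\end{proof}

The set $\Omega=\Omega(u)\subset D$ is therefore open, and it differs from $\Oo(u)$ by a null set. Since $|u|\le C\dist(\cdot,\partial\Omega)^2$, cutting off near $\partial\Omega$ shows that $u\in H^2_0(\Omega)$. Thus $\Omega$ is an optimal domain. Perturbations supported in $\Omega$ do not increase the volume, so, as in \cite{St},
\[
 \U:=\Delta u+\Lambda u\quad\text{is harmonic in }\Omega .
\]

\begin{lemma}\label{lem:nondeg}
There is $c>0$ such that $\sup_{B_r(x)}|u|\ge cr^2$ for all $x\in\overline\Omega$ and $r\le r_0$.
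\end{lemma}

\begin{proof}
Let $m(r)=r^{-n-4}\int_{B_r(x)}u^2$. The competitors $(1+t\eta^4)u$, with $\eta$ a cut-off function, give Caccioppoli's inequality
\[
 \int_{B_{r/2}(x)}|D^2u|^2+r^{-2}|\nabla u|^2\le Cr^nm(r).
\]
Next apply \eqref{eq:pen} to a cut-off of $u$ which vanishes on $B_{r/4}(x)$. This gives $|\Omega\cap B_{r/4}(x)|\le Cr^nm(r)$, and so
\[
 m(r/4)\le C\Big(r^{-2}\sup_{B_{r/4}(x)}|u|\Big)^2m(r).
\]
By Theorem \ref{thm:c11} and interpolation, the bracket is small when $m(r)$ is small. So there is $c_1>0$ such that $m(r)\le c_1$ implies $m(4^{-k}r)\le c_1$ for all $k$, and hence $u(x)=0$. Thus $m(r)>c_1$ for $x\in\Oo(u)$, and this set is dense in $\overline\Omega$.
\end{proof}

\section{A Monotonicity Formula}\label{sec:mono}

The aim of this section is to classify the blow-up limits which fill at most half of every sphere. These include all limits taken at the wall.

\subsection{Blow-up Limits}

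Put $u_{x,r}(z)=r^{-2}u(x+rz)$. If $x_k\in\partial\Omega$ and $r_k\to0$, a subsequence of $u_k=u_{x_k,r_k}$ converges in $C^1_{loc}$ to a function $U$ with bounded Hessian. By Lemma \ref{lem:nondeg}, $U$ is nondegenerate and $0\in\partial\Omega(U)$. Hence every ball centred on $\partial\Omega(U)$ contains a ball of comparable radius in $\Omega(U)$, and $|\partial\Omega(U)|=0$. In $\Omega(U)$ the convergence is smooth. On compact sets outside $\overline{\Omega(U)}$ we have $u_k=0$ for large $k$. Therefore
\begin{equation}\label{eq:conv}
 u_k\to U\ \text{ in }H^2_{loc},\qquad\chi_{\Omega(u_k)}\to\chi_{\Omega(U)}\ \text{ in }L^1_{loc}.
\end{equation}
We call $U$ a \emph{contact limit} if $x_k\in\Cc$, and a \emph{free limit} if $\dist(x_k,\Cc)/r_k\to\infty$. For a contact limit, $\Omega(U)\subset\{z\cdot e>0\}$, where $e=\lim\nabla\ell(x_k)$. By a diagonal argument, limits of rescalings $U_{0,s}$ are of the same type as $U$.

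Let $\varphi$ be a test function and $X$ a test vector field with flow $F_t$. The derivative at $t=0$ of $\int|\Delta v|^2+\chi_{\Oo(v)}$ along $v=(e^{t\varphi}U)\circ F_t^{-1}$ is
\[
 I(U;X,\varphi)=\int2\Delta U\big(\Delta(\varphi U)-2D^2U:DX-\nabla U\cdot\Delta X\big)+\big(|\Delta U|^2+\chi_{\Omega(U)}\big)\dv X .
\]
By \eqref{eq:pen}, $I(u_k;X,\varphi)\ge-Cr_k^2$ whenever the flow keeps $\Omega(u_k)$ in the rescaled container for small $t>0$. Hence \eqref{eq:conv} yields:
\begin{itemize}
\item[(S1)] $I(U;X,\varphi)=0$ if the support of $X$ misses the rescaled contact sets for large $k$. For a free limit this holds for all $X$.
\item[(S2)] $I(U;X,\varphi)\ge0$ if $U$ is a contact limit and $X\cdot e\ge0$ on $\{z\cdot e=0\}$.
\end{itemize}
For (S2), use $X+\eps\eta e$, where $\eta\ge0$ is a cut-off function equal to one on the support of $X$, and let $\eps\to0$. Integration by parts also shows that
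\begin{equation}\label{eq:const}
 I(U;X,0)=(1-\lambda^2)\int_{\Omega(U)}\dv X\qquad\text{if }\Delta U\equiv\lambda\text{ in }\Omega(U).
\end{equation}

\subsection{The Formula}

Let $U$ have bounded Hessian, with $U(0)=0$ and $\nabla U(0)=0$. Write $U(e^t\vartheta)=e^{2t}v(t,\vartheta)$, where $\vartheta$ lies in the unit sphere $\Sp$, and put $\Sigma_t=\{\vartheta:e^t\vartheta\in\Omega(U)\}$. The following functions of $t$ are bounded:
\begin{align*}
 a&=\int_\Sp v_{tt}^2,&b&=\int_\Sp|\nabla_\Sp v_t|^2-(n-2)v_t^2,\\
 p&=\int_\Sp v_t^2,&q&=\int_\Sp(\Delta_\Sp v)^2-2n|\nabla_\Sp v|^2 .
\end{align*}
Fix $0\le\eta\in C_c^\infty(0,1)$ with integral one, and define
\[
 \W=\eta*\big(|\Sigma_t|+q-3a-2b\big)+(\eta''+2n\eta'+n^2\eta)*p .
\]
This function is bounded, and it is continuous under the convergence \eqref{eq:conv}. Rescaling $U$ translates $\W$. The next identity is of the type introduced by Weiss \cite{We}; for $n=2$ it corresponds to the formula of \cite{DKV,LN}.

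\begin{lemma}\label{lem:mono}
For a contact limit or a free limit, $\W'=4n\,\eta*(a+b)$. For $U=u(y+\cdot)$ with $y\in\Gamma$, the same identity holds up to an error $O(e^{2t})$, as long as $e^t\le\min\{r_0,\dist(y,\Cc)\}$.
\end{lemma}

\begin{proof}
With $L=\partial_t^2+n\partial_t$ we have
\begin{align*}
 e^{2t}\Delta^2U&=(L-2\partial_t+\Delta_\Sp)(L+2\partial_t+2n+\Delta_\Sp)v\\
 &=\big(L^2+2(\Delta_\Sp+n-2)L+\Delta_\Sp^2+2n\Delta_\Sp\big)v .
\end{align*}
Hence, under perturbations supported in an annulus, $\int|\Delta U|^2+\chi_{\Oo(U)}$ changes by the same amount as $\int e^{nt}(a+2b+q+|\Sigma_t|)\,dt$. Take $X=\xi(\log|z|)z$ and $\varphi=2\xi(\log|z|)$ with $\xi\in C_c^\infty(\R)$. This variation transports $v$ along $\xi(t)\partial_t$, and so
\[
 I(U;X,\varphi)=\int e^{nt}\Big[(n\xi+\xi')(a+2b+q+|\Sigma_t|)-4\xi'(a+b)-\xi''p'\Big]dt .
\]
For $\xi=e^{-nt}\zeta$ this equals
\[
 \int\zeta'\big(|\Sigma_t|+q-3a-2b\big)+(\zeta'''-2n\zeta''+n^2\zeta')p+4n\zeta(a+b)\,dt .
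\]
The fields $\pm X$ are tangent to every hyperplane through the origin, so the expression vanishes by (S1) or (S2). Now choose $\zeta(t)=\eta(t_0-t)$. For $u$ itself there is in addition the variation of $\Lambda\int|\nabla u|^2$. It is $O(e^{2t_0})$, because $|\nabla u(y+z)|\le C|z|$.
\end{proof}

Among open subsets of $\Sp$ of given measure, caps have the least first Dirichlet eigenvalue \cite{FH}. The eigenvalue of a hemisphere is $n-1$. Since $v_t$ vanishes outside $\Sigma_t$, there is $\theta_n>1/2$ such that
\begin{equation}\label{eq:gap}
 b(t)\ge\tfrac12p(t)\qquad\text{for a.e.\ $t$ with }|\Sigma_t|\le\theta_n|\Sp| .
\end{equation}
A related weighted identity was used by Mayboroda and Maz'ya \cite{MM} for the linear problem in convex domains.

\begin{theorem}\label{thm:liou}
Let $U$ be a contact limit, or a free limit with $|\Sigma_t|\le|\Sp|/2$ for a.e.\ $t$. Then $U=\frac\lambda2(z\cdot e)_+^2$ for a unit vector $e$. Here $|\lambda|\ge1$, and $|\lambda|=1$ for a free limit.
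\end{theorem}

\begin{proof}
In both cases $|\Sigma_t|\le|\Sp|/2$. Assume first that $v_t=0$, and write $\Sigma=\Sigma_t$. The variation $X=0$, $\varphi=\xi(\log|z|)$ gives $q=0$. Following Payne \cite{Pa}, we use the derivatives of $U$ as test functions. Computing $\int_\Sp\nabla U\cdot\Delta\nabla U$ in two ways, first for smooth $v$ and then by density, we obtain
\[
 q=\sum_{i=1}^n\int_\Sp|\nabla_\Sp\partial_iU|^2-(n-1)(\partial_iU)^2 .
\]
Every summand is nonnegative, hence zero. So on each component of $\Sigma$, the function $\partial_iU$ is zero or a first eigenfunction with eigenvalue $n-1$. A component with this eigenvalue has measure at least $|\Sp|/2$. Thus $\Sigma$ is connected, $|\Sigma|=|\Sp|/2$, and all $\partial_iU$ are multiples of one function. It follows that $U$ depends on one variable only, and $U=\frac\lambda2(z\cdot e)_+^2$. In particular $\W\equiv|\Sp|/2$, whatever the value of $\lambda$.

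In general $\W'\ge2n\,\eta*p\ge0$, by Lemma \ref{lem:mono} and \eqref{eq:gap}. Limits of $U_{0,s}$ as $s\to0$ or $s\to\infty$ satisfy the hypotheses of the theorem and have constant $\W$. So they are homogeneous, and the first part gives $\W(-\infty)=\W(+\infty)=|\Sp|/2$. Hence $p=0$, and the first part applies to $U$. The claims on $\lambda$ follow from \eqref{eq:const}, (S1) and (S2).
\end{proof}

\section{Flat Points of the Free Boundary}\label{sec:flat}

We next show that the free boundary is smooth in every ball in which it is flat and which misses $\Cc$. The ball is allowed to meet the wall. For $x\in\partial\Omega$ let
\[
 \fl(x,r)=\min_{\sigma=\pm1,\ |e|=1}\ \sup_{z\in B_1}\big|u_{x,r}(z)-\tfrac\sigma2(z\cdot e)_+^2\big| .
\]
If $\fl(x,r)\le\eps$ with $\eps$ small, Lemma \ref{lem:nondeg} gives
\begin{equation}\label{eq:slab}
 \{z\cdot e>C\sqrt\eps\}\subset\Omega(u_{x,r})\subset\{z\cdot e>-C\sqrt\eps\}\qquad\text{in }B_{3/4}.
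\end{equation}

\begin{lemma}\label{lem:persist}
For each $\eps>0$ there is $\eps'>0$ with the following property. If $x\in\Gamma$, $R\le\eps'$, $B_R(x)\cap\Cc=\emptyset$ and $\fl(x,R)\le\eps'$, then $\fl(x,r)\le\eps$ for all $r\le R$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Suppose the claim fails for $x_k$ and $R_k\to0$ with $\fl(x_k,R_k)\to0$. Let $r_k<R_k$ be the largest radius with $\fl(x_k,r_k)=\eps$, and let $e_k$ be the corresponding direction. Then $r_k/R_k\to0$.

We move the centre to a point where \eqref{eq:gap} is available at all scales. Let $y_k$ be a point of $\overline\Omega$ nearest to $x_k-r_ke_k/4$. By \eqref{eq:slab}, $\Omega$ is touched at $y_k$ by an exterior ball of radius at least $r_k/8$, and $|y_k-x_k|\le C\eps^{1/4}r_k$. Fix $\kappa\in(0,1)$ such that the caps $\{\vartheta\cdot e\ge-\kappa\}$ have measure at most $\theta_n|\Sp|$. For each $\rho\le R_k/4$, the rescaled set $\Omega\cap\partial B_\rho(y_k)$ lies in such a cap. For $\rho\le\kappa r_k/4$ this follows from the exterior ball. For larger $\rho$ it follows from \eqref{eq:slab} at $x_k$ with $r=\max\{r_k,4\rho\}\le4\rho/\kappa$, since $\eps$ is small.

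Let $\W_k$ and $p_k$ belong to $u(y_k+\cdot)$. For fixed $k$, every blow-up limit at $y_k$ is supported in a half-space. So $\W_k(-\infty)=|\Sp|/2$ by Theorem \ref{thm:liou}. Moreover $\fl(x_k,R_k)\to0$ and \eqref{eq:conv} give $\W_k(T_k)\to|\Sp|/2$ for $T_k=\log(R_k/4)$. By Lemma \ref{lem:mono} and \eqref{eq:gap},
\[
 2n\int_{-\infty}^{T_k}\eta*p_k\,dt\le\W_k(T_k)-|\Sp|/2+CR_k^2\longrightarrow0 .
\]
Hence any limit $U$ of $u_{y_k,r_k}$ is a homogeneous free limit. It vanishes on a ball whose boundary contains the origin, so it is supported in a half-space. By Theorem \ref{thm:liou}, $U=\pm\frac12(z\cdot e)_+^2$. The points $(x_k-y_k)/r_k$ accumulate on $\partial\Omega(U)=e^\perp$. Thus $\fl(x_k,r_k)\to0$ along a subsequence, a contradiction.
\end{proof}

We write $\nu$ for the inner unit normal of $\Omega$.

\begin{theorem}\label{thm:flat}
There are $\eps_0,c>0$ such that the following holds. Let $x_0\in\Gamma$, $R\le\eps_0$, $B_R(x_0)\cap\Cc=\emptyset$ and $\fl(x_0,R)\le\eps_0$, with sign $\sigma$ and direction $e$. Then, in $B_{cR}(x_0)$, the set $\Omega$ lies above a smooth graph in the direction $e$, and
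\[
 \sigma u>0\ \text{ in }\Omega,\qquad\U=\sigma\ \text{ and }\ D^2u=\sigma\,\nu\otimes\nu\ \text{ on }\Gamma .
\]
For $u_{x_0,R}$, the graph and the restriction of the function to the set above it are uniformly bounded in each $C^j$.
\end{theorem}

\begin{proof}
Let $\sigma=1$. By \eqref{eq:slab}, $\fl(x,R/2)\le C\sqrt{\eps_0}$ for $x\in\Gamma\cap B_{R/2}(x_0)$. By Lemma \ref{lem:persist}, $\fl(x,r)\le\eps$ for these $x$ and all $r\le R/2$, with $\eps$ as small as we wish. By continuity in $r$, the sign is always $+1$. Let $y\in\Omega\cap B_{R/8}(x_0)$ have distance $\rho$ from $\partial\Omega$. Flatness at the nearest boundary point with $r=4\rho$ gives $u(y)\ge\rho^2/16$.

We claim that $\U(y)\to1$ as $y\in\Omega$ tends to any $x\in\Gamma\cap B_{R/8}(x_0)$. Let $\lambda$ be the upper limit, attained along $y_k$. Blow up at the nearest boundary points with $r_k=\dist(y_k,\partial\Omega)$. We get a free limit $U\ge0$, and the harmonic function $\Delta U$ attains its maximum $\lambda$ at a point of $\Omega(U)$.

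By the lower bound for $u$, each point of $\partial\Omega(U)$ is a limit of rescaled points of $\Gamma$. So $U$ is $\eps$-flat at all its boundary points and all scales. This makes $\Omega(U)$ connected. Indeed, a point with nearest boundary point $z$ is joined to the points $z+\frac r2e(z,r)$ for a dyadic sequence $r\to\infty$, and any two such chains can be joined at a large scale. Hence $\Delta U\equiv\lambda$ in $\Omega(U)$. By \eqref{eq:const} and (S1), $\lambda^2=1$. Since $U\ge0=U(0)$, we get $\lambda=1$. The lower limit is treated in the same way.

The complement of $\Omega$ contains a ball of radius $r/4$ in each $B_r(x)$. So the harmonic function $\U-1$, extended by zero, is Hölder continuous with a scale invariant bound. Thus $u\ge0$ solves the obstacle problem $\Delta u=f\chi_{\{u>0\}}$ near $x_0$, with a Hölder continuous $f\ge1/2$, and its zero set is thick at all scales. By Caffarelli's theorem \cite{Ca}, in the form for Hölder continuous $f$ \cite{Bl}, $\Gamma$ is a $C^{1,\beta}$ graph with uniform bounds. Finally, if $\Gamma\in C^{j,\beta}$, Schauder estimates show that $\U$ and $\nabla u$ are $C^{j,\beta}$ up to $\Gamma$. The hodograph transform \cite{KN} then gives $\Gamma\in C^{j+1,\beta}$.
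\end{proof}

\begin{corollary}\label{cor:int}
Let $x\in\Gamma$. Suppose that the Lebesgue density of $\Omega$ at $x$ exists and is at most $1/2$, or that $\Omega$ is touched at $x$ by an exterior ball. Then $\Gamma$ is smooth near $x$, and $x$ is not a branch point.
\end{corollary}

\begin{proof}
Every blow-up limit at $x$ satisfies $|\Sigma_t|\le|\Sp|/2$ a.e. Apply Theorems \ref{thm:liou} and \ref{thm:flat}.
\end{proof}

\section{The Free Boundary near the Wall}\label{sec:wall}

We first show that $\partial\Omega$ is of class $C^1$ near the wall. Then we pass to the scalar function $\psi$ and improve the regularity in two steps. Points of $\overline\Omega$ close to $\partial D$ are close to $\Cc$, so we work in a small neighbourhood of $\Cc$ throughout. Put $\delta=\dist(\cdot,\Cc)$, and note that $\ell\le\delta$.

\begin{lemma}\label{lem:c1}
As $y\in\Omega\cup\Gamma$ approaches $\Cc$,
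\begin{equation}\label{eq:wall}
 \liminf|\U|\ge1,\qquad D^2u-\U\,\nabla\ell\otimes\nabla\ell\to0,\qquad\delta\,|\nabla\U|\to0 .
\end{equation}
Near $\Cc$, the set $\Omega$ lies above a $C^1$ graph over $\partial D$, and $u$ has no zero in $\Omega$. Theorem \ref{thm:flat} applies with $R=\delta(y)/2$ at all $y\in\Gamma$ near $\Cc$.
\end{lemma}

\begin{proof}
Let $y_k\in\Omega\cup\Gamma$ with $\delta_k=\delta(y_k)\to0$, and let $x_k\in\Cc$ be nearest to $y_k$. Along a subsequence, $(y_k-x_k)/\delta_k\to\bar z$ and, by Theorem \ref{thm:liou}, $u_{x_k,\delta_k}\to\frac\lambda2(z\cdot e)_+^2$. Here $|\lambda|\ge1$ and $e=\lim\nabla\ell(x_k)$.

If $\bar z\cdot e>0$, the convergence is smooth near $\bar z$. Then $y_k\in\Omega$, and \eqref{eq:wall} follows. If $\bar z\cdot e=0$, then (S1) applies in $B_1(\bar z)$, so $|\lambda|=1$ by \eqref{eq:const}. The point $y_k'\in\partial\Omega$ nearest to $y_k$ satisfies $|y_k'-y_k|\le\ell(y_k)=o(\delta_k)$, and $\fl(y_k',\delta_k/2)\to0$. By the bounds in Theorem \ref{thm:flat}, the convergence near $\bar z$ is smooth up to the boundary. This gives \eqref{eq:wall} again. It also shows that
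\begin{equation}\label{eq:tang}
 \ell/\delta\to0\quad\text{and}\quad\nu-\nabla\ell\to0\qquad\text{on $\Gamma$ as }\delta\to0 .
\end{equation}

Fix $x_0\in\Cc$ and consider the segments $\{s+t\nabla\ell(s):0<t\le\rho\}$ with $s\in\partial D\cap B_\rho(x_0)$. For small $\rho$ their upper ends lie in $\Omega$, by Theorem \ref{thm:liou}. By \eqref{eq:tang}, a segment enters $\Omega$ whenever it meets $\Gamma$, so it meets $\Gamma$ at most once. Thus $\Omega=\{t>\gamma(s)\}$ locally, with $\gamma\ge0$. The set $\{\gamma>0\}$ is open, and $\gamma$ is smooth on it. If $\gamma(s_0)=0$, then $s_0\in\Cc$, and \eqref{eq:tang} gives $\gamma(s)=o(|s-s_0|)$ and $\nabla\gamma(s)\to0$ as $s\to s_0$. So $\gamma\in C^1$. By \eqref{eq:wall}, $\partial_t^2u$ does not vanish for $t>\gamma(s)$, and hence neither does $u$.
\end{proof}

\subsection{A Problem of Signorini Type}

Near $\Cc$, the sign $\sigma$ of $\U$ extends to a locally constant function on $\overline\Omega$. We define
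\[
 g=\sigma\U-1,\qquad\psi=\ell-\sigma\nabla\ell\cdot\nabla u+\tfrac12\ell g .
\]
This is modelled on the classical fact that $2\partial_nw-x_n\Delta w$ is harmonic when $w$ is biharmonic. In local computations we take $\sigma=1$. The third derivatives of $u$ cancel in
\begin{equation}\label{eq:lap}
 \Delta\psi=(1+\tfrac12g)\Delta\ell-2D^2\ell:D^2u+(\Lambda\nabla\ell-\nabla\Delta\ell)\cdot\nabla u ,
\end{equation}
so $\Delta\psi$ is bounded. Furthermore
\[
 \nabla\psi=(1+\tfrac12g)\nabla\ell-D^2u\,\nabla\ell-D^2\ell\,\nabla u+\tfrac12\ell\nabla g .
\]
On $\Gamma$ we have $g=0$ and $D^2u=\nu\otimes\nu$. Together with \eqref{eq:wall}, this shows that $\nabla\psi$ is bounded and that
\begin{gather}
 \psi=\ell\ \text{ on }\partial\Omega,\qquad\partial_\nu\psi=\tfrac12\psi\,\partial_\nu g\ \text{ on }\Gamma,\label{eq:robin}\\
 \nabla\psi+\tfrac12g\nabla\ell\to0\quad\text{and}\quad\liminf g\ge0\qquad\text{as }\delta\to0 .\label{eq:sign}
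\end{gather}
Thus $\psi\ge0$ on $\partial\Omega$. It satisfies a Robin condition where it is positive, and $\partial_\nu\psi\le0$ where it vanishes.

Let $\T=\Cc\cap\overline\Gamma$ be the \emph{detachment set}, and put $d=\dist(\cdot,\T)$. Near a point of $\Cc\setminus\T$ we have $\Omega=D$, and $u$ is smooth up to the wall. So we only need to study a neighbourhood of $\T$. Since $\partial\Omega$ is a $C^1$ graph, $\delta\le d\le C\delta$ on $\Gamma$. Hence, for a small $c>0$, the ball of radius $2c\,d(y)$ about $y\in\overline\Omega\setminus\T$ meets at most one of the sets $\Gamma$ and $\Cc$. After rescaling this ball, the boundary and the Robin coefficient are uniformly smooth. The $W^{2,p}$ estimates for the Dirichlet and Robin problems give, with $d=d(y)$,
\begin{equation}\label{eq:loc}
 |\nabla\psi(y)|+d^{1/2}[\nabla\psi]_{C^{1/2}(\overline\Omega\cap B_{cd}(y))}\le Cd^{-1-n/2}\|\psi\|_{L^2(\Omega\cap B_{2cd}(y))}+Cd .
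\end{equation}

\begin{lemma}\label{lem:almost}
For every $\alpha\in(0,1/2)$ we have $|\nabla\psi|\le C_\alpha d^\alpha$ near $\T$.
\end{lemma}

\begin{proof}
For $r$ below a small $r_*$, let $M(r)=\sup\{|\nabla\psi(y)|:y\in\Omega,\ d(y)\le r\}$. Suppose that $r^{-\alpha}M(r)$ is unbounded. Choose $r_k\to0$ such that $M_k=M(r_k)$ satisfies $r_k^{-\alpha}M_k\to\infty$, and $M(r)\le2M_k(r/r_k)^\alpha$ for $r_k\le r\le r_*$. Choose $y_k\in\Omega$ with $\rho_k=d(y_k)\le r_k$ and $|\nabla\psi(y_k)|\ge M_k/2$. Let $x_k\in\T$ be nearest to $y_k$, and put
\[
 \psi_k(z)=\frac{\psi(x_k+\rho_kz)}{M_k\rho_k},\qquad\ell_k(z)=\frac{\ell(x_k+\rho_kz)}{\rho_k}.
\]
Denote the rescaled sets by $\Omega_k$, $\Gamma_k$ and $\Cc_k$. After a rotation, $\ell_k\to z_n$ smoothly and $\Omega_k\to\{z_n>0\}$ in $C^1_{loc}$. We have
\[
 \psi_k(0)=0,\qquad|\nabla\psi_k|\le2\max\{1,|z|^\alpha\},\qquad|\Delta\psi_k|\le C\rho_k/M_k\to0 .
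\]
On $\Gamma$ we know that $\psi\le Cd\,M(Cd)$ and $d\,|\nabla g|\to0$. So \eqref{eq:robin} gives $\partial_\nu\psi_k\to0$ locally uniformly on $\Gamma_k$.

A subsequence of $\psi_k$ converges locally uniformly, up to the boundary, to a harmonic function $\Psi$ on $\{z_n>0\}$ with $\Psi\ge0$ on $\{z_n=0\}$. By \eqref{eq:loc} at $y_k$, $\Psi\not\equiv0$. Integrate by parts on $\Omega_k$ shifted slightly upwards, and use \eqref{eq:sign}. In the limit we get $\int\nabla\Psi\cdot\nabla\varphi\ge0$ for all $0\le\varphi\in C_c^\infty(\R^n)$. Equality holds if the support of $\varphi$ meets $\{z_n=0\}$ only where $\Psi>0$. Thus $\Psi$ solves the Signorini problem. By the theorem of Athanasopoulos and Caffarelli (\cite{AC}, \cite[Chapter 9]{PSU}),
\[
 [\nabla\Psi]_{C^{1/2}(B_R^+)}\le CR^{-3/2}\sup_{B_{2R}^+}|\Psi|\le CR^{\alpha-1/2}\qquad(R\ge1).
\]
So $\Psi$ is linear, and therefore $\Psi=-2\lambda z_n$ with $\lambda>0$.

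This is incompatible with $x_k\in\T$. Choose $\xi_k=(\xi_k',\xi_{k,n})\in\Gamma_k$ with $\xi_k\to0$, and set
\[
 w_k=\psi_k-|z'-\xi_k'|^2+n\ell_k^2+\lambda\ell_k\qquad\text{in }\Omega_k\cap B_\tau,\quad\tau=\lambda/(2n).
\]
For large $k$ we have $\Delta w_k>0$, and $w_k<0$ on $\overline{\Omega_k}\cap\partial B_\tau$. Also $w_k\le0$ on $\Cc_k$, and $\partial_\nu w_k>0$ on $\Gamma_k$. Hence $w_k\le0$. But $w_k(\xi_k)>0$, a contradiction.
\end{proof}

It follows that $\psi\in C^1(\overline\Omega)$ near $\Cc$, with $\nabla\psi=0$ on $\T$. By \eqref{eq:sign}, $g$ is continuous on $\overline\Omega$, and $g=-2\partial_\nu\psi\ge0$ on $\Cc$. We also note that, for any $\alpha\in(0,1)$, a bound $|\nabla\psi|\le Kd^\alpha$ implies
\begin{equation}\label{eq:quad}
 |\nu-\nabla\ell|\le Cd^\alpha\ \text{ on }\partial\Omega,\qquad|\partial_\nu\psi|\le Cd^{2\alpha}\ \text{ on }\Gamma .
\end{equation}
The first estimate holds because $\nu$ is parallel to $\nabla(\ell-\psi)$. For the second, observe that $|g|\le Cd^\alpha$ on $\partial\Omega$. The usual barriers in cones slightly wider than a half-space extend this bound to $\Omega$. Then $|\partial_\nu g|\le Cd^{\alpha-1}$ on $\Gamma$, and we apply \eqref{eq:robin}.

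\subsection{The Optimal Exponent}

By \eqref{eq:quad}, the Robin term is of quadratic order. This allows us to use the Weiss energies of Garofalo and Petrosyan \cite{GP} directly in $\Omega$.

\begin{lemma}\label{lem:end}
Let $0<\alpha\le1/2$ and $\alpha<\beta<3\alpha/2$. Assume that $|\nabla\psi|\le Kd^\alpha$, and that $d^{-\beta'}|\nabla\psi|$ is bounded for every $\beta'<\beta$. Then $|\nabla\psi|\le Cd^\beta$, where $C$ depends on $K$, $\alpha$ and $\beta$, but not on the bounds for $d^{-\beta'}|\nabla\psi|$.
\end{lemma}

\begin{proof}
Take a point of $\T$ as the origin. With $S_r=\Omega\cap\partial B_r$, put
\[
 E(r)=\int_{\Omega\cap B_r}|\nabla\psi|^2,\qquad H(r)=\int_{S_r}\psi^2 .
\]
On $\partial\Omega\cap B_r$ we have $x\cdot\nabla\ell=\psi+O(r^2)$, so $|x\cdot\nu|\le Cr^{1+\alpha}$ by \eqref{eq:quad}. On $\Cc$, the function $\psi$ vanishes and its gradient is normal. Using \eqref{eq:quad} on $\Gamma$, we obtain
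\[
 |\psi\,\partial_\nu\psi|+|(x\cdot\nabla\psi)\,\partial_\nu\psi|+|x\cdot\nu|\,|\nabla\psi|^2\le Cr^{1+3\alpha}\qquad\text{on }\partial\Omega\cap B_r .
\]
Moreover $\int_{\Omega\cap B_r}|\Delta\psi|(|\psi|+r|\nabla\psi|)\le Cr^{n+1+\alpha}\le Cr^{n+3\alpha}$. Green's identity, Rellich's identity and the divergence theorem for $\psi^2x$ therefore give, for a.e.\ $r$ and up to errors $O(r^{n+3\alpha})$,
\[
 E=\int_{S_r}\psi\psi_r,\qquad rE'=(n-2)E+2r\int_{S_r}\psi_r^2,\qquad H'=\frac{n-1}rH+2E .
\]
For $1\le\kappa\le1+\beta$ let $V_\kappa=r^{2-n-2\kappa}E-\kappa r^{1-n-2\kappa}H$. With $\epsilon=3\alpha-2\beta>0$ we get, uniformly in $\kappa$,
\[
 V_\kappa'=2r^{2-n-2\kappa}\int_{S_r}\Big(\psi_r-\frac{\kappa\psi}r\Big)^2+O(r^{\epsilon-1}),\qquad
 \big(r^{1-n-2\kappa}H\big)'=\frac2rV_\kappa+O(r^{\epsilon-1}).
\]
For $\kappa<1+\beta$ the hypothesis gives $V_\kappa(0+)=0$, and so $V_\kappa\ge-Cr^\epsilon$. By continuity in $\kappa$, this also holds for $\kappa=1+\beta$. Integrating the second identity from $r$ to a fixed radius, we find $H(r)\le Cr^{n+1+2\beta}$. Now apply \eqref{eq:loc}.
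\end{proof}

\begin{theorem}\label{thm:wall}
Statements (a), (b) and (c) of the Main Theorem hold.
\end{theorem}

\begin{proof}
Lemma \ref{lem:almost} and Lemma \ref{lem:end}, with $\alpha=2/5$ and $\beta=1/2$, give $|\nabla\psi|\le Cd^{1/2}$. Together with \eqref{eq:loc}, this shows that $\nabla\psi\in C^{1/2}(\overline\Omega)$ near $\Cc$. Hence
\[
 \nu=\nabla(\ell-\psi)/|\nabla(\ell-\psi)|
\]
is of class $C^{1/2}$, that is, $\partial\Omega\in C^{1,1/2}$.

The boundary values of $g$ are $-2\partial_\nu\psi$ on $\Cc$ and zero on $\overline\Gamma$, so they belong to $C^{1/2}$. Thus $g$ and $\Delta u$ lie in $C^{1/2}(\overline\Omega)$ near $\Cc$. Each $\partial_iu$ vanishes on $\partial\Omega$ and solves $\Delta\partial_iu=\partial_i(\Delta u)$. The Schauder estimates in divergence form \cite[Section 8.11]{GT} give $u\in C^{2,1/2}(\overline\Omega)$ near $\Cc$. This proves (a). Statements (b) and (c) follow from Lemma \ref{lem:c1} and Theorem \ref{thm:flat}.
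\end{proof}

\section{Sharpness of the Exponent}

To finish the proof of the Main Theorem, we press a plate slightly against three flat walls. Let $D\subset\R^2$ be an equilateral triangle circumscribed about the unit disk $B$, with slightly rounded corners. Then $B$ is the only disk of radius at least one in $D$. In this section, and only here, we use that disks are the only minimizers of $\Lambda$ among planar open sets of given area \cite[Corollary 1.2]{DSZ1}.

\begin{theorem}
Let $\beta>1/2$. If $\omega_0>\pi$ is close enough to $\pi$ and $u$ solves \eqref{P}, then $\partial\Omega$ is not of class $C^{1,\beta}$ near $\partial D$.
\end{theorem}

\begin{proof}
We may assume $\beta<3/4$. Suppose that the claim fails for solutions $u_k$ with volumes decreasing to $\pi$.

\emph{Step 1: uniform bounds.} Normalized by $\|\nabla u_k\|_{L^2}=1$, a subsequence converges in $H^2$ to a solution $u_\infty$ of \eqref{P} with volume $\pi$. The sets $\Oo(u_k)$ converge in measure. So $\Omega(u_\infty)=B$, and we may assume that $u_\infty$ is the positive radial eigenfunction. The fields $X_1,X_2$ chosen for $u_\infty$ in Theorem \ref{thm:pen} also serve for $u_k$, and the multipliers converge. We renormalize to $\mu=1$; then Remark \ref{rem:unif} applies.

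By Lemma \ref{lem:nondeg}, Theorem \ref{thm:flat} and Lemma \ref{lem:c1}, $\partial\Omega_k$ is a $C^1$ curve close to $\partial B$, and $u_k>0$ in $\Omega_k$. Since $\partial\Omega_k\in C^{1,\beta}$, Schauder theory gives $\psi_k\in C^{1,\beta}(\overline{\Omega_k})$ near the wall. Lemma \ref{lem:end} with $\alpha=1/2$ then yields $|\nabla\psi_k|\le Cd^\beta$, with $C$ independent of $k$. Hence \eqref{eq:quad} holds uniformly with exponent $\beta$.

\emph{Step 2: a contact interval.} Suppose that $\Cc_k$ contains no interval. Then $\Cc_k=\T_k$, so $g=0$ on all of $\partial\Omega_k$, and $\Delta u_k+\Lambda_ku_k=1$ in $\Omega_k$. The boundary is then smooth \cite{Ca,KN}, and $\Omega_k$ is a disk by Serrin's theorem \cite{Se}. This is impossible, since $|\Omega_k|>\pi$.

So some component of $\Cc_k$ is an interval $I$, which shrinks to a point of tangency as $k\to\infty$. Choose coordinates $z=x_1+ix_2$ with $\ell=x_2$ and $I=[-\rho,\rho]$, where $\rho=\rho_k\to0$. For $u_\infty$ we have $g=0$ and $\psi_\infty=x_2-\partial_2u_\infty$. This function is smooth, even in $x_1$, and equal to $x_2$ on $\partial B$. Its gradient and Laplacian vanish at the origin. Hence
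\[
 \psi_\infty=\tfrac12\operatorname{Re}z^2+O(|z|^3).
\]

\emph{Step 3: a singular test function.} In the upper half-plane let
\[
 \phi=\operatorname{Re}\frac z{(z^2-\rho^2)^{3/2}},
\]
with the branch which behaves like $z^{-2}$ at infinity. Then $\phi=0$ on $(-\rho,\rho)$. On $\R\setminus I$ we have $\phi>0$ and $\partial_2\phi=0$. With $s=\min|z\pm\rho|\ge d$ we have $|D^j\phi|\le Cs^{-2-j}$, while $|\psi_k|\le Cs^{1+\beta}$ and $|\nabla\psi_k|\le Cs^\beta$.

Apply Green's formula in $\Omega_k\cap B_\tau$, for a small fixed $\tau$. Since $\beta>1/2$, small circles about $\pm\rho$ give no contribution in the limit. Thus
\[
 \int_{\Omega_k\cap\partial B_\tau}\phi\,\partial_r\psi_k-\psi_k\partial_r\phi
 =\int_{\Omega_k\cap B_\tau}\phi\,\Delta\psi_k+\int_{\partial\Omega_k\cap B_\tau}\phi\,\partial_\nu\psi_k-\psi_k\partial_\nu\phi .
\]
As $k\to\infty$, the left side tends to $2\int_0^\pi\cos^22\vartheta\,d\vartheta+O(\tau)=\pi+O(\tau)$. By \eqref{eq:lap}, $|\Delta\psi_k|=\Lambda_k|\partial_2u_k|\le Cs$, so the first term on the right is $O(\tau)$. On $\Cc_k$ the last integrand is nonpositive. On $\Gamma_k$ we have $x_2\le Cs^{1+\beta}$, so \eqref{eq:quad} gives $|\partial_\nu\phi|\le Cs^{\beta-3}$ and $|\partial_\nu\psi_k|\le Cs^{2\beta}$. There the integrand is at most $Cs^{2\beta-2}$. Altogether $\pi\le C\tau^{2\beta-1}$, which is false for small $\tau$.
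\end{proof}

\begin{remark}
By Theorem \ref{thm:wall}, the singular points and the branch points of an optimal domain form a compact subset of the open container. For $n\ge3$ we do not estimate the size of this set. Lemma \ref{lem:mono} holds at those points too, but \eqref{eq:gap} gives monotonicity only while $\Omega$ fills at most the fraction $\theta_n$ of each sphere.
\end{remark}

\end{document}
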